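# BUILT FIRST, LOST: HOW FAR KEEPING EXTENDS IN A FIXED-PLANE MODEL OF COUNTER RECOGNITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network trained to recognise when several modular counters are all at zero usually keeps the first Fourier feature it builds. This has been proved in a model that holds each feature on a fixed plane, provided that no carried feature is redundant. We ask how much redundancy the conclusion survives in that model. We assume that fewer than half of the characters are carried and that each amplitude starts above the norm of its readout. We prove that the final shares of the features are then optimal for a linear program, which maximises the spectral gap of a Cayley graph and involves neither the start nor the distribution of strings. At $k$ counters of equal size, where $k$ features suffice, every feature of a solving set of $k+1$ keeps a positive share. With $k+2$ this fails, for every $k\ge3$ (every $k\ge4$ at size two). From small equal amplitudes and on long enough strings, the feature that the task's symmetry protects is built first, and its share then tends to zero. At size two, or with small weight decay at any size, its energy also ends below half of its peak. For general sets, deciding whether this feature keeps a positive share is NP-hard. Thus, at equal sizes, keeping extends by exactly one feature.

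## 1 INTRODUCTION

An account of what a network learns first is an account of the trained network only if the early features survive. Anonymous (2027) study this question on the word problem of a finite abelian group, with one accept bit per prefix. They show that a symmetry of the task selects the first feature, which at counters of equal size is the **symbol-blind** count of advances. In 553 of 557 runs that solve the task and build a feature, the first feature is kept.

Their Lemma 4, which we call the **keeping lemma**, explains this in an idealised model. If the carried features form a minimal generating set, each is needed, so none can leave once the loss is small. Minimality is a strong condition, however: in 223 of those runs the code is larger than a smallest generating set around the first feature. Here we ask how far the lemma can be improved in its own model. Does building a feature first protect it when the task could do without it?

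We begin with the end of training. Suppose that fewer than half of the characters are carried and that each amplitude starts above its readout norm. Then the real parts of the weights come within a constant of the scaled optimal set of one linear program, and the imaginary parts are of lower order (Theorem 2). Neither the program nor the constant depends on the start. The closest general result, that of Kunin et al. (2023), assumes that the normalised parameters converge and gives a first-order stationary point of a margin problem. That cannot decide our question, because our main example has one stationary point that keeps the first feature and another that drops it. We prove global optimality and assume no convergence.

The program then gives the limit of the keeping lemma. At counters of equal size, one spare feature is always safe (Theorem 4), and two are not (Theorem 5). The example takes the code that Anonymous (2027) find most often at three counters of size three, the symbol-blind count and all counters but one, and adds two features. Under their alphabet and string lengths, from small equal amplitudes, the count is built first and its share tends to zero. Finally, unless P = NP, no condition checkable in polynomial time can replace minimality and say exactly when a feature keeps a positive share (Theorem 6).

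## 2 PROBLEM SETTING

### 2.1 The task

Let $G$ be a finite abelian group. Each symbol of a string adds an element of $G$ to the state, which starts at $0$. The label of state $c$ is $y_c=1$ if $c=0$ and $y_c=-1$ otherwise. We write $p_c$ for the probability of $c$ among the labelled prefixes, and assume $p_{\min}=\min_c p_c>0$.

At **equal moduli**, $G=\mathbb Z_m^k$. The **one-way** alphabet has a symbol for each unit vector $e_j$. The **signed** alphabet, for $m\ge3$, has one for each $\pm e_j$. Both have a no-op, drawn $w>0$ times as often as any other symbol. Symbols are independent and every prefix is labelled.

A **class**, or feature, is a non-trivial character together with its conjugate, and we name it by one of the two. At equal moduli we name the character $c\mapsto e^{2\pi i\,v\cdot c/m}$ by $v$. So $e_j$ reads counter $j$, and $\mathbf 1=(1,\dots,1)$ reads the sum of the counters. Under the one-way alphabet $\mathbf 1$ is the symbol-blind class, which every permutation of the counters fixes.

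**Definition 1 (Sparse set).** A set $\Omega$ of classes is **sparse** if it generates the dual group $\widehat G$ and its classes together hold fewer than $|G|/2$ characters.

### 2.2 The model

We use the model of the keeping lemma (Anonymous, 2027, appendix A.6). Fix a carried set $\Omega$. Each $\chi\in\Omega$ has an amplitude $a_\chi\in\mathbb R$ and a readout $r_\chi\in\mathbb C$, which is real if $\chi$ is real. Its **weight** is $x_\chi=a_\chi r_\chi$. With $\langle u,v\rangle=\operatorname{Re}(\bar uv)$, the logit and the loss are

$$f(c)=b+\sum_{\chi\in\Omega}\langle x_\chi,\chi(c)\rangle,\qquad \mathcal L=\sum_c p_c\log\big(1+e^{-y_cf(c)}\big).$$

The **margin** is $\gamma=\min_c y_cf(c)$. Training is gradient flow on $\mathcal L+\frac\eta2\sum_\chi(a_\chi^2+|r_\chi|^2)$. With $\pi_c=p_c/(1+e^{y_cf(c)})$ and $\nu_\chi=\sum_c\pi_cy_c\chi(c)$, it reads

$$\dot a_\chi=\langle r_\chi,\nu_\chi\rangle-\eta a_\chi,\qquad \dot r_\chi=a_\chi\nu_\chi-\eta r_\chi,\qquad \dot b=\sum_c\pi_cy_c. \tag{1}$$

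The weight decay $\eta$ is zero unless we say otherwise.

**Definition 2 (Starts).** A start is **admissible** if $|a_\chi|>|r_\chi|$ for every $\chi\in\Omega$. The **level start** of size $\alpha>0$ has every $a_\chi=\alpha$, every $r_\chi=0$ and $b=0$.

### 2.3 Building and keeping

The **energy** of a class is $a_\chi^2$, and its **share** is its fraction of the total energy. Counting energy by characters would halve it for a complex class. This would not affect the equal shares of section 4, whose classes are all real or all complex.

**Definition 3 (Built first, persists, fades, lost).** A class is **built first** if it is the first to hold half of the energy at a time when the total is at least $1$. It **persists** if its share has a positive lower limit as $t\to\infty$, and it **fades** if its share tends to zero. It is **lost** if, at all large times, its share is below $0.05$ and its energy is below half of its earlier peak.

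The thresholds for building and for loss are those that Anonymous (2027) apply to their runs.

## 3 WHICH FEATURES THE FLOW KEEPS

### 3.1 The gap program

The **gap program** of $\Omega$, in real variables of either sign, is

$$\text{minimise }\sum_{\chi\in\Omega}u_\chi\quad\text{subject to}\quad\sum_{\chi\in\Omega}u_\chi\big(1-\operatorname{Re}\chi(c)\big)\ge2\quad\text{for every }c\ne0. \tag{2}$$

We write $V$ for its value and $U$ for its optimal set. With the added constraint $u\ge0$ we write $V^+$ and $U^+$. The sums in the constraints are the Laplacian eigenvalues of the Cayley graph on $\widehat G$ in which the steps $\chi$ and $\bar\chi$ each have weight $u_\chi/2$. So the program asks for the largest spectral gap per unit of total weight.

**Lemma 1.** *Let $\Omega$ be sparse.*

*(i) There is a constant $C$ such that $\|x\|\le-Cb$ whenever the margin is non-negative.*

*(ii) $U$ is non-empty and compact, and $V>2$.*

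*(iii) A logit with margin $\gamma>0$ has $-b\ge(V-1)\gamma$, with equality only if $\operatorname{Re}x\in\gamma U$.*

A sparse set therefore needs a negative bias, and $U$ describes the solutions that need the least.

### 3.2 The end of training

**Theorem 2.** *Let $\Omega$ be sparse. There is a constant $C$, depending only on $G$, $\Omega$ and $p$, with the following property. From every admissible start the loss tends to zero, the margin is $\gamma(t)=(1+o(1))\log t$, and for all large $t$*

$$\operatorname{dist}\big(\operatorname{Re}x(t),\,\gamma(t)U\big)\le C,\qquad \operatorname{Im}x(t)=o(\log t).$$

*Every limit point of the vector of shares is $(|u_\chi|/\|u\|_1)_{\chi\in\Omega}$ for some $u\in U$.*

So a class persists if every optimum uses it, and fades if none does. When the optimum is unique, the final shares are the same for every admissible start and every $p$.

The reason is a difference in speed. A weight is a product of two parameters and moves faster as it grows, while the bias does not. The weights therefore have time to make the best use of whatever bias there is. The proof bounds the distance between the margin reached and the best margin that the current bias allows (appendix A.2).

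### 3.3 With weight decay

**Theorem 3.** *Let $\Omega$ generate $\widehat G$. There are $\eta_0>0$ and $C$, depending only on $G$, $\Omega$ and $p$, such that for $0<\eta<\eta_0$ the flow converges from every admissible start. At the limit $\gamma\ge\log(1/\eta)-C$, and the vector of energies is within $C$ of $\gamma U^+$.*

This is close to known results on vanishing regularisation (Rosset et al., 2004; Wei et al., 2019). We include it so that our example covers both kinds of training. If $U$ holds a non-negative point, as it does in that example, then $U^+\subseteq U$.

## 4 HOW MANY SPARE FEATURES KEEPING ALLOWS

In this section $G=\mathbb Z_m^k$, so a smallest generating set has $k$ classes.

### 4.1 One spare feature is safe

**Theorem 4.** *If $\Omega$ is sparse and has at most $k+1$ classes, every class persists from every admissible start. If in addition $k\ge2$ and $\Omega=\{e_1,\dots,e_k,\mathbf 1\}$, every share tends to $1/(k+1)$.*

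In the second set no class is needed, since any $k$ of them generate. The keeping lemma thus allows each to leave, and Theorem 4 shows that none does.

The theorem also bears on the counter that trained networks nearly leave out, whose median share at $(3,3,3)$ is $0.0052$ (Anonymous, 2027). In the model on these $k+1$ classes, that state is temporary. From an admissible start, however small the counter's amplitude, it returns to an equal share.

### 4.2 Two spare features are not

Let $m\ge3$ and $k\ge3$, or $m=2$ and $k\ge4$. Take

$$\Omega^*=\{\mathbf 1,\ e_1,\dots,e_{k-1}\}\ \cup\ \{\mathbf 1-e_1,\ e_1+e_k\}.$$

The first part is a smallest generating set around $\mathbf 1$, and the second holds the two spare classes.

**Theorem 5.** *The set $\Omega^*$ is sparse, and the following hold for it.*

*(i) For every $p$ and every admissible start, $\mathbf 1$ fades and each other share tends to $1/(k+1)$.*

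*(ii) Take either alphabet, any $w>0$, and strings of a sufficiently large length. From every sufficiently small level start, $\mathbf 1$ is built first. At one-way $(3,3,3)$ with $w=1$, any mixture of lengths of at least $20$ suffices.*

*(iii) In (ii), for all sufficiently small $\alpha$, the class $\mathbf 1$ is lost if $m=2$ or the alphabet is signed. For every $m$ and either alphabet, it is built first and lost under every weight decay $0<\eta<\eta_1(\alpha)$, for some $\eta_1(\alpha)>0$.*

The classes other than $\mathbf 1$ can be given signs so that they sum to zero, like the edges of a cycle. The class $\mathbf 1$ is the sum of two adjacent edges, a chord. The optimum weights the cycle evenly and has no use for the chord.

The start gives $\mathbf 1$ no advantage. It is built first because the distribution of prefixes gives it the largest initial gradient. It then grows alone, and its peak energy tends to infinity as $\alpha\to0$. In the cases of (iii) its final energy is bounded independently of $\alpha$, so the fraction of the peak that remains is arbitrarily small.

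At $m=2$ the example is also a trajectory of a recurrent network with every parameter trained. Give each class one unit, with $h_0=a_\chi$ and $h_t=\cos(\phi_{\chi,s_t})h_{t-1}$ on symbol $s_t$, read out by $r_\chi$. Start each angle at $0$ or $\pi$, so that the unit tracks $\chi$. The derivative of the cosine vanishes there, so the angles stay fixed and the other parameters follow (1). We do not claim that this trajectory is stable in the angles.

## 5 WHY NO EFFICIENT RULE COVERS THE REST

Minimality can be tested by linear algebra. The gap program has a constraint for every non-zero state, and one might hope for a shorter test that is still exact.

**Theorem 6.** *The following problem is NP-hard under polynomial-time Turing reductions. The input is a sparse set $\Omega$ of classes of $\mathbb Z_2^k$, listed as vectors, with $\mathbf 1\in\Omega$. It is promised that either $\mathbf 1$ persists for every $p$ and every admissible start, or $\mathbf 1$ fades for every $p$ and every admissible start. Decide which.*

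At $m=2$ the constraints of (2) are the words of a binary linear code. We reduce from its minimum distance. Simplex codes fix the optimal weights of all classes but one, and that class is used exactly when a given code has a short word (appendix A.6).

## 6 RELATED WORK

**Margins with a bias.** The model is quasi-homogeneous in the sense of Kunin et al. (2023). For the exponential loss, and under assumptions that include separation and convergence, their theorem gives a first-order stationary point of the problem of least bias. For $\Omega^*$, one such point sets the two spare classes to zero and gives $\mathbf 1$ the share $1/k$. Theorem 2 excludes it. Nacson et al. (2019) obtain the global problem for the path of norm-constrained minimisers. The principle of least bias is due to these works. We add global optimality for the flow in this model, with an error bound independent of the start. One step of our proof adapts the normalised margin of Lyu & Li (2020).

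**Spectral gaps and Fourier features.** With $u\ge0$, program (2) is the fastest mixing problem of Sun et al. (2006) on a Cayley graph. Xiao & Boyd (2004) study a related problem with signed weights. Morwani et al. (2024) derive Fourier features from margin maximisation when the whole group element is supervised.

**Transient features.** Early structure is known to disappear in other settings: in transformers (Singh et al., 2023), in diagonal networks before they fit a regression (Pesme & Flammarion, 2023), and in two-layer networks under stochastic gradients (Imai et al., 2026). On $S_5$, Jeong et al. (2026) observe the sign representation dominate and then be overtaken. Our results give the exact redundancy at which this begins in the model of the keeping lemma, and the cost of predicting it.

## 7 CONCLUSION

In the fixed-plane model, for sparse sets and admissible starts, the final shares solve a spectral gap problem in which the order of building does not appear. At equal moduli the keeping lemma extends to one spare class and fails with two, even for a first-built class that the symmetry protects. For general sets the outcome is NP-hard to decide. Within this model, an explanation of keeping must therefore explain which other classes are carried.

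## REFERENCES

Anonymous. Built first, kept: Task symmetry selects what a recurrent network represents. Submitted to ICLR, 2027.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

S. Imai, S. Nishiyama, and M. Imaizumi. Dichotomy of feature learning and unlearning: Fast-slow analysis on neural networks with stochastic gradient descent. arXiv:2602.07378, 2026.

S. Jeong, J. Kim, and H. Hwang. Grokking as a subspace search: Computing the destination before training. arXiv:2611.30116, 2026.

D. Kunin, A. Yamamura, C. Ma, and S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. In *ICLR*, 2023.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

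D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. In *ICLR*, 2024.

M. S. Nacson, S. Gunasekar, J. D. Lee, N. Srebro, and D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. In *ICML*, 2019.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. In *NeurIPS*, 2023.

S. Rosset, J. Zhu, and T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 5:941–973, 2004.

A. K. Singh, S. C. Y. Chan, T. Moskovitz, E. Grant, A. M. Saxe, and F. Hill. The transient nature of emergent in-context learning in transformers. In *NeurIPS*, 2023.

J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48(4):681–699, 2006.

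A. Vardy. The intractability of computing the minimum distance of a code. *IEEE Trans. Inf. Theory*, 43(6):1757–1766, 1997.

C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. In *NeurIPS*, 2019.

L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 53:65–78, 2004.

## A PROOFS

**Notation.** $C$ is a constant that depends only on $G$, $\Omega$ and $p$ and may change from line to line. Inner products of vectors indexed by $\Omega$ are summed over $\Omega$.

**Cited results.** We use three.

- *Hoffman (1952).* For a real matrix $A$ there is a constant $C_A$ such that, whenever $\{z:Az\ge d\}$ is non-empty, every $z$ lies within $C_A\max_i(d-Az)_i^+$ of it.
- *Łojasiewicz (1984).* A bounded trajectory of the gradient flow of a real-analytic function converges to a critical point.
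- *Vardy (1997).* Computing the least weight of a non-zero word of a binary linear code is NP-hard.

**Three elementary facts.** Put $Z=\sum_c\pi_c$, $q_c=\pi_c/Z$ and $\bar\gamma=\sum_cq_cy_cf(c)$.

First, for any logit $\tilde f$ with weights $\tilde x$ and bias $\tilde b$,

$$\sum_c\pi_cy_c\tilde f(c)=\langle\tilde x,\nu\rangle+\tilde b\,\dot b. \tag{3}$$

Second, if $u$ is feasible for (2), the logit $f_u=1-\sum_\chi u_\chi(1-\operatorname{Re}\chi)$ has weights $u$, bias $1-\sum_\chi u_\chi$ and margin $1$.

Third, when $\gamma\ge0$ we have $\frac12p_{\min}e^{-\gamma}\le\mathcal L\le e^{-\gamma}$ and $q_c\le(2/p_{\min})e^{-(y_cf(c)-\gamma)}$. Hence

$$0\le-\log\mathcal L-\gamma\le C,\qquad 0\le\bar\gamma-\gamma\le C. \tag{4}$$

### A.1 Lemma 1

*Proof.* (i) Let $\psi$ be a non-trivial character in no class of $\Omega$. Orthogonality gives $\sum_cf(c)=|G|b$ and $\sum_cf(c)\psi(c)=0$, so

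$$|G|\,b=\sum_{c\ne0}f(c)\big(1-\operatorname{Re}\psi(c)\big).$$

No term on the right is positive. For each $c\ne0$, at least $|G|/2$ characters have $\psi(c)\neq1$, and by sparsity one of them is in no class of $\Omega$. So $|f(c)|\le-Cb$ for $c\ne0$. The same bound follows for $f(0)=|G|b-\sum_{c\ne0}f(c)$, and Fourier inversion bounds $x$.

(ii) Since $\Omega$ generates, a large constant vector is feasible. For any feasible $u$, the logit $f_u+1$ has non-negative margin. By (i), $0<\|u\|\le C(\sum_\chi u_\chi-2)$, which gives both claims.

(iii) Averaging $f(0)-f(c)$ and $f(0)-f(-c)$ gives, for $c\neq0$,

$$\sum_\chi\operatorname{Re}x_\chi\,\big(1-\operatorname{Re}\chi(c)\big)\ge f(0)+\gamma\ge2\gamma. \tag{5}$$

So $2\operatorname{Re}x/(f(0)+\gamma)$ is feasible, and

$$-b=\sum_\chi\operatorname{Re}x_\chi-f(0)\ \ge\ (V-1)\gamma+\big(\tfrac V2-1\big)\big(f(0)-\gamma\big).$$

Since $V>2$, equality in (iii) forces $f(0)=\gamma$ and $\operatorname{Re}x/\gamma\in U$. □

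### A.2 Theorem 2

*Proof.* Put $\beta=V-1$. The flow exists for all time, because its path up to time $t$ has length at most $\sqrt{t\mathcal L(0)}$. By (1), $\delta_\chi=a_\chi^2-|r_\chi|^2$ is constant. It is positive at an admissible start, so

$$|r_\chi|^2\le|x_\chi|\le a_\chi^2\le|x_\chi|+\delta_\chi,\qquad a_\chi^2\ge\delta:=\min_\chi\delta_\chi>0. \tag{6}$$

**The loss tends to zero.** We have

$$-\dot{\mathcal L}=\dot b^2+\sum_\chi\big(a_\chi^2|\nu_\chi|^2+\langle r_\chi,\nu_\chi\rangle^2\big)\ge\dot b^2+\delta\|\nu\|^2.$$

For $u\in U$, identity (3) with $\tilde f=f_u$ gives $Z\le\langle u,\nu\rangle-\beta\dot b$. So $-\dot{\mathcal L}$ is at least a positive multiple of $Z^2$.

With $\ell_c=\log(1+e^{-y_cf(c)})\le\mathcal L/p_{\min}$, we have $\pi_c=p_c(1-e^{-\ell_c})$. Thus $Z/\mathcal L$ is bounded below along the flow, and $\dot{\mathcal L}\le-\kappa\mathcal L^2$ for some $\kappa>0$. It follows that $\mathcal L\to0$, $Z/\mathcal L\to1$ and $\gamma\to\infty$. From here on $t$ is large enough that $\gamma>0$.

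**An inequality for the unused margin.** Change time to $s=\int_0^tZ$, and write a prime for $d/ds$. Put

$$B=-b,\qquad M=-\log\mathcal L,\qquad n=\nu/Z,\qquad D=\sum_\chi\big(a_\chi^2|n_\chi|^2+\langle r_\chi,n_\chi\rangle^2\big)\ge\delta\|n\|^2.$$

Then $|B'|\le1$, and $B\ge\beta\gamma\to\infty$ by Lemma 1. So $s\to\infty$ and $B\le2s$ eventually. The formula for $\dot{\mathcal L}$, and (3) with $\tilde f=f$, give

$$M'=(1+o(1))(B'^2+D),\qquad\bar\gamma=\langle x,n\rangle+BB'.$$

The unused margin is $E=B/\beta-M$. By (4) and Lemma 1, $E\ge-C$. The second identity and (4) give

$$\frac1\beta-B'=\frac{E+O(1)+\langle x,n\rangle}{B}. \tag{7}$$

By (6) and Lemma 1(i), $\|r\|^2\le CB$. Hence $|\langle x,n\rangle|\le\|r\|\sqrt D\le C\sqrt{BD}$. Now

$$E'=B'\big(1/\beta-B'\big)-(1+o(1))D+o(1).$$

Substituting (7) and using $C\sqrt{D/B}\le D/4+C^2/B$, we obtain for large $s$

$$E'\le\frac{B'}{B}E-\frac D2+o(1). \tag{8}$$

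**A large unused margin forces a gradient.** Hold the bias at $-B$, and consider the polyhedron of weights whose margin is at least $B/\beta$. It contains $(B/\beta)U$. The current weights violate its inequalities by at most $B/\beta-\gamma\le E+C$. By Hoffman's bound it holds a point $x^*$ with

$$\|x^*-x\|\le C(E+C). \tag{9}$$

Let $f^*$ be the logit with weights $x^*$ and bias $-B$. By (3) and (4),

$$\langle x^*-x,n\rangle=\sum_cq_cy_c\big(f^*(c)-f(c)\big)\ge B/\beta-\bar\gamma\ge E-C.$$

So there are positive $C_0$ and $\kappa_0$, depending only on $G$, $\Omega$ and $p$, such that $E\ge C_0$ implies $\|n\|\ge\kappa_0$, and hence $D\ge\delta\kappa_0^2$.

**The unused margin is eventually at most $C_0$.** When $s$ is large and $E\ge C_0$, inequality (8) gives

$$(E/B)'\le-\frac{\delta\kappa_0^2}{4B}\le-\frac{\delta\kappa_0^2}{8s}.$$

The right side is not integrable, while $E/B$ is positive there. So $E<C_0$ at arbitrarily large times. At any sufficiently large time with $E=C_0$, (8) gives $E'<0$. Thus $E\le C_0$ from some time on.

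By Lemma 1(iii), $\operatorname{Re}x^*\in(B/\beta)U$. Since $0\le B/\beta-\gamma\le C$ and $U$ is compact, (9) now gives $\operatorname{dist}(\operatorname{Re}x,\gamma U)\le C$.

**The time scale.** With $E$ bounded, integrating (8) gives $\int^sD=o(s)$. The Cauchy–Schwarz inequality then gives

$$\int^s\|n\|=o(s). \tag{10}$$

Integrating (7) gives $B\sim s/\beta$, and so $\gamma\sim M\sim s/\beta^2$. Since $dt/ds=(1+o(1))e^M$, also $\log t\sim s/\beta^2$.

**The imaginary parts.** For $v\in\mathbb R^\Omega$ let $h_v(c)=\sum_\chi v_\chi\operatorname{Im}\chi(c)$. This function is odd and vanishes at $0$, so

$$\langle v,\operatorname{Im}n\rangle=-\tfrac12\sum_c(q_c-q_{-c})\,h_v(c).$$

Write $h=h_{\operatorname{Im}x}$, so that $f(c)-f(-c)=2h(c)$. For $c\ne0$ we have $\frac12p_{\min}e^{f(c)}\le\pi_c\le e^{f(c)}$. Hence $q_c\ge q_{-c}$ whenever $h(c)\ge R:=\frac12\log(2/p_{\min})$.

Consider the linear conditions on $v$ that $h_v(c)\ge0$ wherever $h(c)\ge R$, and $h_v(c)=0$ wherever $|h(c)|<R$. The vector $0$ meets them, and $\operatorname{Im}x$ violates them by at most $R$. Only finitely many such systems occur, so Hoffman's bound gives a solution $v$ within $C$ of $\operatorname{Im}x$.

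For this $v$, every term $(q_c-q_{-c})h_v(c)$ is non-negative; oddness covers the states with $h(c)\le-R$. So $\langle v,\operatorname{Im}n\rangle\le0$, and

$$\big(\tfrac12\|\operatorname{Im}r\|^2\big)'=\langle\operatorname{Im}x,\operatorname{Im}n\rangle\le C\|n\|.$$

By (10), $\operatorname{Im}r=o(\sqrt s)$. By (6) and Lemma 1(i), $a=O(\sqrt s)$. So $\operatorname{Im}x=o(s)=o(\log t)$. The claim on shares follows from (6). □

### A.3 Theorem 3

*Proof.* The objective is analytic. Its sublevel sets are bounded, since the penalty bounds $a$ and $r$, and the loss then bounds $b$. So the flow converges to a critical point.

At that point, if $a_\chi\ne0$, equations (1) give $|\nu_\chi|=\eta$ and $|r_\chi|=|a_\chi|$. If $a_\chi=0$ they give $r_\chi=0$. In both cases $|x_\chi|=a_\chi^2$ and $\langle x_\chi,\nu_\chi\rangle=\eta a_\chi^2$.

We claim that $|\nu_\chi|\le\eta$ at the limit for every class. Otherwise there are a unit complex number $e$ and $\lambda>\eta$ with $\langle\nu_\chi,e\rangle\ge\lambda$ at all large times. The pair $(\tilde a,\tilde r)=e^{\eta t}(a_\chi,r_\chi)$ follows (1) without the decay terms, so $\tilde a^2-|\tilde r|^2$ is a positive constant $\delta_\chi$. Changing both signs if necessary, take $\tilde a>0$. Then $\rho=\langle\tilde r,e\rangle$ eventually satisfies

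$$\dot\rho\ge\lambda\tilde a\ge\lambda\max\big(\sqrt{\delta_\chi},\,\rho\big).$$

So $\rho$ becomes positive and grows at rate at least $\lambda$. This makes $r_\chi$ unbounded, a contradiction.

At the limit $\dot b=0$. For $u\in U^+$, (3) with $\tilde f=f_u$ gives $Z\le\langle u,\nu\rangle\le\eta V^+$. Since $Z\ge p_{\min}/(1+e^\gamma)$, we get $\gamma\ge\log(1/\eta)-C>0$ for small $\eta$.

With $\tilde f=f$, (3) gives $Z\bar\gamma=\eta\sum_\chi a_\chi^2$. By (4), $\sum_\chi a_\chi^2\le V^+(\gamma+C)$. By (5), which does not use sparsity, and by $a_\chi^2\ge\operatorname{Re}x_\chi$, the vector $(a_\chi^2/\gamma)$ is feasible for (2). It is non-negative, with objective at most $V^++C/\gamma$. Hoffman's bound puts it within $C/\gamma$ of $U^+$. □

### A.4 Theorem 4

Put $g=1-\cos(2\pi/m)$. For a non-zero residue $z$ we have $1-\cos(2\pi z/m)\ge g$, with equality exactly when $z=\pm1$.

*Proof.* By Theorem 2 and the compactness of $U$, it is enough to show that no $u\in U$ has a zero coordinate. Suppose $u_\chi=0$. Feasibility forces the other classes to generate. There are then exactly $k$ of them, and they form a basis. After an automorphism they are $e_1,\dots,e_k$. The constraint at state $e_j$ gives $u_{e_j}\ge2/g$, so $V\ge2k/g$.

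In these coordinates write $\chi=(z_1,\dots,z_k)$ and $g_j=1-\cos(2\pi z_j/m)$. Since $\chi$ is neither $0$ nor any $\pm e_j$, we have $\sum_jg_j>g$. Give $\chi$ the weight $\varepsilon$ and $e_j$ the weight $(2-\varepsilon g_j)/g$. The constraints at the states $\pm e_j$ hold with equality. All other constraints are strict at $\varepsilon=0$, so they hold for small $\varepsilon>0$. The objective is

$$\frac{2k}{g}+\varepsilon\Big(1-\frac1g\sum_jg_j\Big)<\frac{2k}g,$$

a contradiction.

For the second claim, let $\chi_0,\dots,\chi_k$ be any vectors that generate and sum to zero; here they are $-\mathbf 1,e_1,\dots,e_k$. The map $c\mapsto(\chi_i\cdot c)_i$ is injective, and by counting it is onto the tuples with sum zero. Put $v_i=g\,u_{\chi_i}$.

A non-zero tuple has at least two non-zero entries, so $v\equiv1$ is feasible. The tuple with entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere gives $v_i+v_j\ge2$. Averaging over pairs gives $\sum_iv_i\ge k+1$. Equality makes every pair tight, which for $k\ge2$ forces $v\equiv1$. Theorem 2 gives the shares. □

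### A.5 Theorem 5

We first find the class that a level start builds. Write $\hat p(\chi)=\sum_cp_c\chi(c)$ and $\lambda_\chi=p_0|1-\hat p(\chi)|$, which is positive.

**Lemma 7.** *Let $\Omega$ be sparse, and let one class $P$ alone maximise $\lambda_\chi$ on $\Omega$. Fix $A,\zeta>0$. From every sufficiently small level start there is a time at which $a_P>A$, and up to which every other amplitude stays below $\zeta$.*

*Proof.* With $\sigma(z)=1/(1+e^{-z})$,

$$\nu_\chi=p_0-\sum_cp_c\,\sigma(f(c))\chi(c),\qquad\dot b=p_0-\sum_cp_c\,\sigma(f(c)).$$

At $x=0$ the loss has its least value $\mathcal L_0$ at the bias $b^*$ with $\sigma(b^*)=p_0$. There $\nu_\chi$ equals $\nu^*_\chi=p_0(1-\hat p(\chi))$. Let $e=\nu_P^*/\lambda_P$, and choose $\lambda_-,\lambda_+$ with $\max_{\chi\ne P}\lambda_\chi<\lambda_-<\lambda_+<\lambda_P$.

Fix a small $\varepsilon$, and let $t_1$ be the first time an amplitude reaches $\varepsilon$. It is finite by Theorem 2. It tends to infinity as $\alpha\to0$, since $\dot a_\chi\le a_\chi|\nu_\chi|\le a_\chi$.

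Before $t_1$ we have $\dot b=p_0-\sigma(b)+O(\varepsilon^2)$. So there is a $t_0$, independent of $\alpha$, such that $b=b^*+O(\varepsilon^2)$ and $\nu=\nu^*+O(\varepsilon^2)$ on $[t_0,t_1]$. For small $\varepsilon$, on that interval,

$$|\nu_\chi|\le\lambda_-\quad(\chi\ne P),\qquad\langle\nu_P,e\rangle\ge\max\big(\lambda_+,\,|\nu_P|/2\big).$$

Thus $a_\chi\le\alpha e^{t_0+\lambda_-t}$ for $\chi\ne P$ and $t\le t_1$.

The projection $\rho=\langle r_P,e\rangle$ has $\rho(t_0)\ge-\alpha e^{t_0}$, and on $[t_0,t_1]$ it has $\dot\rho\ge\lambda_+a_P\ge\lambda_+\max(\alpha,\rho)$. It reaches $\alpha$ within a time independent of $\alpha$ and then grows at rate at least $\lambda_+$. Since $\rho\le\varepsilon$, the product $\alpha e^{\lambda_+t_1}$ stays bounded as $\alpha\to0$. So the other amplitudes tend to zero uniformly on $[0,t_1]$, and $a_P(t_1)=\varepsilon$.

Also $\dot\rho\ge\dot a_P/2$ on $[t_0,t_1]$, so $\rho(t_1)\ge\varepsilon/2-o(1)$. Expanding the loss about $(x,b)=(0,b^*)$,

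$$\mathcal L(t_1)\le\mathcal L_0-\lambda_P\varepsilon^2/2+O(\varepsilon^4)+o(1).$$

Take $\varepsilon$ small enough that the $\varepsilon^2$ term dominates the $\varepsilon^4$ term. Any sequence $\alpha\to0$ then has a subsequence along which the parameters at $t_1$ converge to a point with loss below $\mathcal L_0$ and with every class but $P$ at zero.

The flow from that point keeps those classes at zero. If it kept $a_P\le A$, it would be bounded and would converge to a critical point with loss below $\mathcal L_0$. There $a_P\ne0$, so $\nu_P=0$ and $\dot b=0$. But at every point

$$\operatorname{Re}\nu_P-\dot b=\sum_{c\ne0}\pi_c\big(1-\operatorname{Re}P(c)\big)>0.$$

So $a_P$ exceeds $A$ in finite time. Continuous dependence on the initial point gives the claim along the subsequence. The sequence was arbitrary, so the claim holds for all small $\alpha$. □

*Proof of Theorem 5.* The $k+2$ classes of $\Omega^*$ are distinct and generate. For $m\ge3$ they hold $2(k+2)<3^k/2$ characters. For $m=2$ and $k\ge4$ they hold $k+2<2^{k-1}$. So $\Omega^*$ is sparse.

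(i) Name the classes other than $\mathbf 1$ by

$$\chi_0=e_1,\qquad\chi_1=\mathbf 1-e_1,\qquad\chi_j=-e_j\ \ (2\le j<k),\qquad\chi_k=-e_1-e_k.$$

They generate and sum to zero, and $\mathbf 1=\chi_0+\chi_1$. Use the tuples and the variables $v_i$ of appendix A.4, and put $v_*=g\,u_{\mathbf 1}$. The point with every $v_i=1$ and $v_*=0$ is feasible, with total $k+1$.

The tuple with entries $1$ at $i$ and $-1$ at $j$ gives $v_i+v_j+v_*\ge2$ if exactly one of $i,j$ lies in $\{0,1\}$, and $v_i+v_j\ge2$ otherwise. Let $X=v_0+v_1$ and $Y=v_2+\dots+v_k$. Averaging each kind of constraint gives

$$X\ge2,\qquad Y\ge k-1,\qquad\frac X2+\frac Y{k-1}+v_*\ge2.$$

Therefore

$$X+Y+v_*=\Big(\frac X2+\frac Y{k-1}+v_*\Big)+\frac X2+\frac{k-2}{k-1}\,Y\ \ge\ k+1.$$

Since $k\ge3$, equality makes all three bounds tight, and with them every pair constraint. This forces $v_*=0$ and every $v_i=1$. So $U=U^+$ is this single point, and Theorem 2 gives (i).

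(ii) As listed in section 4.2, each class of $\Omega^*$ is a vector of zeros and ones. Let $j$ be its number of ones; only $\mathbf 1$ has $j=k$. Let $\mu$ be the mean of the character over one symbol, and let $S=\mu/(1-\mu)$. Since $w>0$, we have $|\mu|<1$. On strings of length $T$,

$$\hat p(\chi)=\frac1T\sum_{t=1}^T\mu^t=\frac{S(1-\mu^T)}T,\qquad|1-\hat p(\chi)|=1-\frac{\operatorname{Re}S}T+O(T^{-2}).$$

Under the one-way alphabet, $1-\mu=j(1-\omega)/(w+k)$ with $\omega=e^{2\pi i/m}$. Since $\operatorname{Re}\frac1{1-\omega}=\frac12$, this gives $\operatorname{Re}S=\frac{w+k}{2j}-1$. Under the signed alphabet, $S=\frac{w+2k}{2jg}-1$. Both fall strictly with $j$. So for large $T$ every $p_c$ is positive and $\mathbf 1$ alone maximises $\lambda_\chi$. Lemma 7, with $A\ge1$ and $(k+1)\zeta^2<1/2$, shows that $\mathbf 1$ is built first.

At one-way $(3,3,3)$ with $w=1$, we have $S=\frac2j-1+\frac{2i}{j\sqrt3}$ and $|\mu|^2\le7/16$. For $T\ge20$ every $p_c$ is positive and $|S\mu^T|<10^{-3}$. Hence

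$$\operatorname{Re}\big(1-\hat p(\mathbf 1)\big)\ge1+\frac{0.33}T,\qquad|1-\hat p(\chi)|\le\frac{\sqrt{T^2+1/3}+10^{-3}}T\le1+\frac{0.01}T$$

for each other class $\chi$. The first expression is linear in $p$ and the second is convex, so the strict order survives any mixture of such lengths.

(iii) If $m=2$, every weight is real. Under the signed alphabet $p_c=p_{-c}$, so real weights give a real $\nu$, and the flow from a level start stays real. In both cases Theorem 2 and (6) bound the energy of $\mathbf 1$ by $C+\alpha^2$ at all large times, with $C$ independent of $\alpha$. Take $C$ to be at least the constant of Theorem 3 as well. Take $\alpha\le1$, and apply Lemma 7 with $A^2>2(C+1)$. The energy then ends below half of its peak, and the share tends to zero by (i).

For general $m$, fix a small $\alpha$ for which Lemma 7 holds with this $A$ and the $\zeta$ of (ii). Its conclusion consists of strict inequalities on a bounded interval of time, so it also holds for all sufficiently small $\eta>0$. By Theorem 3, the limiting energy of $\mathbf 1$ is at most $C$, while the limiting total energy tends to infinity as $\eta\to0$. So $\mathbf 1$ is built first and lost. □

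### A.6 Theorem 6

*Proof.* At $m=2$ a class is a non-zero linear functional on $G$, with values in $\{0,1\}$. The constraint of (2) at a state says that the classes equal to $1$ there have total weight at least $1$.

**The source problem.** Let $K_0$ be a binary linear code, $\phi$ a non-zero functional on it, and $d\ge2$ at most one more than its length. Suppose that every non-zero word has weight at least $d-1$, and that every word of weight $d-1$ has $\phi=1$. The *short word problem* asks whether there is a word of weight $d-1$.

An algorithm for this problem computes the minimum distance of any code. Take a basis of the code. For $d=2,3,\dots$, and within each $d$ for $j=1,2,\dots$, run the algorithm on the span of the first $j$ basis words, with $\phi$ the coefficient of the $j$-th. Stop at the first yes. The earlier answers guarantee the promise of each call, and the distance is $d-1$ at the stop. By Vardy's theorem it is enough to reduce from the short word problem.

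**An outer code.** Let $N$ be the least power of two with $N\ge d^2$, and let $\rho=\lceil N/d\rceil$. Then

$$N/2\le\rho(d-1)<N\le\rho d.$$

Let $K_1$ repeat each coordinate of $K_0$ $\rho$ times, and let $K_2=\{0^N,1^N\}$. Put $K=K_1\oplus K_1\oplus K_2\oplus K_2$, and let $n$ be its length. Let $P$ be the sum of $\phi$ on each copy of $K_1$ and the non-zero functional on each copy of $K_2$.

A non-zero word of $K$ of weight below $N$ lies in one copy of $K_1$, has weight $\rho(d-1)$, and has $P=1$. Let $h$ be the least weight of a word with $P=1$, and put $\theta=1-h/N$. Then $\theta>0$ if $K_0$ has a short word, and $\theta=0$ otherwise. In both cases there are two words with $P=1$, weight $h$ and disjoint supports.

**The carried set.** Let $Q$ be the simplex code with $2N$ words. Its $2N-1$ coordinates are all the non-zero functionals on it, and each non-zero word has weight $N$. Put $G=K\times Q^n$, with states $(c,z_1,\dots,z_n)$. Let $\Omega$ consist of $P(c)$ and the functionals

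$$\chi_{i1}=z_{i1}+c_i,\qquad\chi_{ij}=z_{ij}\quad(2\le j\le2N-1),\qquad i=1,\dots,n.$$

These are distinct and non-zero. If every $\chi_{ij}$ vanishes, each $z_i$ has weight at most one, so $z_i=0$ and $c=0$. Hence $\Omega$ generates. It is sparse because $|\Omega|\le2Nn$ and $|G|\ge16(2N)^n$. In a basis of $G$ made of states with $P=1$, the class $P$ is $\mathbf 1$. All of this takes polynomial time.

**The optimum.** Let $u$ be feasible, and put $\varepsilon_i=\sum_ju_{ij}-(2N-1)/N$. Consider the $2N-1$ states in which only $z_i$ is non-zero. Each $\chi_{ij}$ equals $1$ at $N$ of them, so summing their constraints gives $\varepsilon_i\ge0$.

Of these states, $N-1$ have $z_{i1}=0$, and each $\chi_{ij}$ with $j>1$ equals $1$ at $N/2$ of those. Summing their constraints gives $\sum_{j>1}u_{ij}\ge(2N-2)/N$. Hence $u_{i1}\le1/N+\varepsilon_i$.

For a word $c$ of weight $h$ with $P(c)=1$, the constraint at $(c,0,\dots,0)$ now gives $\sum_{i:c_i=1}\varepsilon_i\ge\theta-u_P$. Using two such words with disjoint supports,

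$$\sum_{\chi\in\Omega}u_\chi-\frac{n(2N-1)}N=u_P+\sum_i\varepsilon_i\ \ge\ u_P+\max\big(0,\,2(\theta-u_P)\big)=\theta+|u_P-\theta|.$$

The point with every $u_{ij}=1/N$ and $u_P=\theta$ makes the left side equal to $\theta$. We check that it is feasible. A non-zero state with $c=0$ has at least $N$ of the $\chi_{ij}$ equal to $1$. A state with $c\ne0$ has at least one in each block $i$ with $c_i=1$. So either $c$ has weight at least $N$ and the constraint holds, or $c$ has weight $h$ and $P(c)=1$, and the total is at least $h/N+\theta=1$.

Thus every optimum has $u_P=\theta$. By Theorem 2, for every $p$ and every admissible start, $\mathbf 1$ persists if $K_0$ has a short word and fades otherwise. □

## B LIMITATIONS AND OPEN QUESTIONS

Our results concern the model of the keeping lemma, in which the carried set is given and the planes do not move. They do not contradict that lemma or the experiments beside it. We do not show that an LSTM, a GRU or an Elman network comes to carry $\Omega^*$. Theorem 2 assumes a sparse set and an admissible start, and we give no bound on how long the flow takes to approach $U$. When $U$ has several points, we do not determine which of them the flow approaches.

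One case of Theorem 5 is weaker than the others. Under the one-way alphabet with $m\ge3$ and no weight decay, we prove that $\mathbf 1$ is built first, that the real part of its weight is eventually bounded, and that its share tends to zero. We bound the imaginary part only by $o(\log t)$. Whether its energy also ends below half of its peak in that case is open.
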